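# On the Number of Block Pivots for the Projection onto a Gaussian Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Block pivoting computes the projection onto a simplicial cone by exchanging all generators of the wrong sign at once. It can cycle, yet in experiments it almost always stops after a few steps, seemingly regardless of the dimension. We prove that for a Gaussian $m$ by $n$ matrix with $n\le m$ and $m/n$ bounded, the square case included, it finds the exact projection of a fixed nonzero vector in between $\frac12\ln\ln n$ and $4\ln\ln n$ steps, with probability tending to one. The same iteration computes Ujvári's conical inverse, and the same bounds hold if $n\ge4m$ and $n/m$ is bounded. If a bounded number of initial steps are damped, the upper bound holds whenever $n/m$ stays away from $0$, $2$ and $\infty$.

**Keywords:** projection map, conical inverse, block pivoting, average-case analysis

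## 1 Introduction

Once we know which generators carry the projection of a vector onto a finitely generated cone, one linear system gives the projection. In this paper we ask how many linear systems it takes to find these generators when the data are random.

Let $A$ be an $m$ by $n$ real matrix with columns $a_j$, and let $K=\{Ax:x\ge0\}$. The *conical inverse* $A^<(y)$ is the shortest vector among the minimizers of $\|y-Ax\|$ over $x\ge0$. Thus $AA^<(y)$ is the projection of $y$ onto $K$. Ujvári [19] studied this analogue of the Moore–Penrose inverse $A^-$. He asked how many small subproblems his projection algorithm solves, and whether $A^<(y)$ can also be calculated with matrices whose order is at most the rank of $A$. We examine the corresponding questions for block pivoting.

Suppose that $p:=n/(2m)\ne1$ and that every column submatrix $A_S$, $S\subseteq\{1,\dots,n\}$, has full rank. Let $x(S)\in\mathbb R^n$ be the vector $A_S^-y$ completed with zeros, and put

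$$
z(S):=\begin{cases}|1-p|^{-1}\,(y-Ax(S)),&|S|<m,\\[2pt] |1-1/p|\,(A_SA_S^T)^{-1}y,&|S|\ge m,\end{cases}
\qquad
h_j(S):=\begin{cases}x_j(S),&j\in S,\\ a_j^Tz(S),&j\notin S.\end{cases}
$$

Finally, let $S^+:=\{j:h_j(S)>0\}$. Calculating $h(S)$ takes one linear system of order $\min\{|S|,m\}$.

---

**Algorithm 1** Block pivoting with starting vector $u_1\in\mathbb R^n$ and step lengths $\omega_t\in(0,1]$.

For $t=1,2,\dots$:

1. Set $S_t:=\{j:(u_t)_j>0\}$.
2. If $S_t^+=S_t$, set $N:=t$ and return $x(S_t)$.
3. Set $u_{t+1}:=(1-\omega_t)u_t+\omega_th(S_t)$.

---

With *full steps*, that is $\omega_t=1$, the rule is simply $S_{t+1}=S_t^+$, and the positive factors in $z(S)$ play no role. For linearly independent columns this is block principal pivoting [13], [14], also known as the primal-dual active set method and as a semismooth Newton method [11], [12], [15]. The starting vector $A^Ty$ amounts to a preliminary step from the empty set. For square $A$, the vector $A^{-1}y$ amounts to one from the full set.

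The method can cycle [7]. The global convergence theorems in [11], [12], [15] require structure, for example that $A^TA$ is an M-matrix or is nearly diagonal. A square Gaussian matrix is far from this: the condition number of $A^TA$ is of order $n^2$. Nevertheless, Ekárt, Németh and Németh [10] reported success in more than 99.7 percent of their experiments, with at most 13 steps. They observed that in high dimension the number of steps appears not to depend on the dimension.

Fix $0<\gamma\le\frac12$. Throughout the paper we assume that

$$\gamma\le q\le1-\gamma,\qquad\text{where } q:=\min\{p,1/p\}.\tag{1}$$

Our main result is the following.

**Theorem 1.1.** *Let the entries of $A$ be independent $\mathcal N(0,1/m)$ variables, let $y\ne0$ be fixed, and let $n\to\infty$ subject to (1). There are constants $\omega,\varepsilon>0$ and $t_0$, depending only on $\gamma$, such that with probability tending to one Algorithm 1 returns $A^<(y)$ within the following bounds.*

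a) *If $n\le m$ or $n\ge4m$, then with $u_1=A^Ty$ and full steps,*
$$\tfrac12\ln\ln n\le N\le4\ln\ln n.$$
*For $n=m$ the same holds with $u_1=A^{-1}y$.*

b) *With $u_1=A^Ty$, $\omega_t=\omega$ for $t<t_0$, and full steps afterwards, $N\le4\ln\ln n$.*

c) *With full steps, $N\le4\ln\ln n$ holds simultaneously for all starting sets $S_1$ that differ from the support of $A^<(y)$ in at most $\varepsilon n$ indices.*

Thus in the Gaussian model the number of steps is unbounded, but it grows too slowly for experiments to show clearly.

For comparison, the methods of Wolfe and of Lawson and Hanson, which insert one generator at a time, are exponential in the worst case [9]. The classical average-case bounds for Lemke-type methods are quadratic [1], [18]. In our model any method that changes one index at a time needs about $n/2$ changes from a fixed starting set, by Lemma 2.1. We count linear systems, and make no comparison of arithmetic cost with first-order methods.

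The proof borrows three ideas. The use of sign symmetry goes back to [21], [1], [18]. Revealing a Gaussian matrix through its products with vectors comes from [4], [2]; see [16] for a non-asymptotic form. Approximating the solution of a convex problem by message passing comes from [3].

Two other works are close to ours. Convergence of order $3/2$, which also appears below, was found in [6] for alternating minimization with fresh data in every step. A state evolution for implicit steps on the same data is developed in [5]. Here we must follow a discontinuous iteration on one matrix for an unbounded number of steps, until it terminates exactly.

In Section 2 we analyse the algorithm near the solution. In Section 3 we follow its first steps and prove Theorem 1.1. Section 4 shows that full steps behave differently when $n$ is close to $2m$.

## 2 The algorithm near the solution

By homogeneity we may assume $\|y\|=1$. Put $\kappa:=\max\{1,p\}$, so that $q=p/\kappa^2$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\gamma$ and may change from line to line. For vectors and matrices, $O(\cdot)$ refers to the Euclidean and the operator norm. We always take $n$ large. We write $D_S$ for the diagonal 0–1 matrix of $S$, $u_+$ for the positive part of $u$, and $\triangle$ for symmetric difference.

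We will use the following standard facts (see [20]):

- $\|A\|\le C$ with probability at least $1-e^{-cn}$;
- $\mathbb P(|\chi_k^2/k-1|>\tau)\le2e^{-k\tau^2/8}$ for $0<\tau\le1$;
- the unit sphere of $\mathbb R^k$ has a $\sigma$-net of at most $(1+2/\sigma)^k$ points;
- a symmetric matrix $M$ satisfies $\|M\|\le2\max|\xi^TM\xi|$, where $\xi$ runs over a $\frac14$-net.

The first lemma justifies the stopping rule and describes the distribution of the solution.

**Lemma 2.1.** *Almost surely there is exactly one set $S_*$ with $S_*^+=S_*$, and $x(S_*)=A^<(y)$. If an event $\mathcal E$ is invariant under sign changes of the columns of $A$, then*
$$\mathbb P(S_*=S,\ \mathcal E)=2^{-n}\,\mathbb P(\mathcal E)\quad\text{for every }S.$$

*Proof.* Each $h_j(S)$ is a rational function of $A$, and it is nonzero if $a_j=y$ and the other columns are generic. So almost surely none of these numbers vanishes. Suppose that $S^+=S$, and let $x=x(S)$.

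If $|S|<m$, then $A^T(y-Ax)$ is zero on $S$ and negative outside $S$. Hence $Ax$ is the projection of $y$ onto $K$. Moreover, every $x'\ge0$ with $Ax'=Ax$ is supported in $S$, so it equals $x$.

If $|S|\ge m$, then $Ax=y$ and $x=(A^Tw)_+$ with $w=(A_SA_S^T)^{-1}y$. For $x'\ge0$ with $Ax'=y$ we have $x^Tx'\ge w^Ty=\|x\|^2$, so $\|x'\|\ge\|x\|$.

In both cases $x=A^<(y)$, and $S$ is its support. Thus the events $S^+=S$ are almost surely disjoint.

Replacing $a_j$ with $-a_j$ changes the sign of $h_j(S)$ and leaves the other coordinates unchanged. Therefore $\mathbb P(S^+=S,\ \mathcal E)=2^{-n}\mathbb P(\mathcal E)$. Summing over $S$ for the sure event proves that $S_*$ exists. $\square$

Call $S$ *balanced* if $\big||S|-n/2\big|\le\gamma n/4$. By (1), $|m-n/2|\ge\gamma n/2$. So the size of a balanced set lies on the same side of $m$ as $n/2$, at distance at least $\gamma n/4$ from $m$.

The cases $p<1$ and $p>1$ can be treated together through the system

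$$AD_Sh+(\kappa-p)z=y+b_1,\qquad A^Tz-h+\kappa^{-1}D_Sh=b_2.\tag{2}$$

We say that $(h,z)$ *solves (2) for $S$ with error* $\|b_1\|+\|b_2\|$.

**Lemma 2.2.** *With probability at least $1-e^{-cn}$, we have $\|A\|\le C$ and the following holds for every balanced $S$. First, $\|A_S^-\|\le C$. Second, $(h(S),z(S))$ has norm at most $C$ and solves (2) with error zero. Third, every solution with error $\delta$ is within $C\delta$ of this pair.*

*Proof.* Transposing if necessary, regard $A_S$ as a $k_2$ by $k_1$ matrix with $k_2-k_1\ge\gamma n/4$. Suppose that $\|A\|\le C$ and that the least singular value of $A_S$ is at most $\sigma<1$. Then some point of a fixed $\sigma$-net has an image of norm at most $(C+1)\sigma$. For one point this has probability at most $(C\sigma)^{k_2}$. The union bound over the net and over $S$ gives $C^n\sigma^{\gamma n/4}$, which is at most $e^{-n}$ for a small constant $\sigma$.

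Now let $B=A_S$. If $p<1$, then (2) gives $Bh_S+(1-p)z=y+b_1$ and $B^Tz=(b_2)_S$. Hence
$$h_S=(B^TB)^{-1}\big(B^T(y+b_1)-(1-p)(b_2)_S\big),$$
and the first equation determines $z$.

If $p>1$, put $\beta=1-1/p$. Then $Bh_S=y+b_1$ and $B^Tz-\beta h_S=(b_2)_S$. Hence
$$z=(BB^T)^{-1}\big(\beta(y+b_1)+B(b_2)_S\big),$$
and the second equation determines $h_S$.

Outside $S$ we have $h=A^Tz-b_2$ in both cases. The remaining statements follow from these formulas. $\square$

For $b_1=-A\xi$ and $b_2=-\xi/\kappa$, the solution of (2) has the form $h=h(S)+M(S)\xi$. Let $B'$ consist of the columns outside $S$. The formulas above give

$$M(S)=\begin{pmatrix}M_1&-B^-B'\\-(B^-B')^T&M_2\end{pmatrix},$$

where

$$
\begin{aligned}
M_1&=(1-p)(B^TB)^{-1}-I,& M_2&=I-(1-p)^{-1}B'^T(I-BB^-)B'&&(p<1),\\
M_1&=\beta^{-1}(I-B^-B)-I,& M_2&=p^{-1}I-\beta B'^T(BB^T)^{-1}B'&&(p>1).
\end{aligned}
$$

Put $h_*=h(S_*)$, $z_*=z(S_*)$ and $M=M(S_*)$. The next lemma says that $h_*$ has few small coordinates and that small principal submatrices of $M$ have small norm.

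**Lemma 2.3.** *With probability tending to one, $\big||S_*|-n/2\big|\le\sqrt{n\ln n}$, and every index set $U$ with $|U|=sn>0$ satisfies*

$$cs^{8/5}\le\|(h_*)_U\|\le Cs^{1/4},\qquad\|M_{UU}\|\le Cs^{12/25}.\tag{3}$$

*Proof.* Changing the sign of $a_j$ changes the sign of $h_j(S)$ and of the $j$-th row and column of $M(S)$. This does not affect (3). By Lemma 2.1, $S_*$ is uniformly distributed, and it suffices to prove (3) for $h=h(S)$ and $M(S)$ with $S$ fixed, uniformly over the sizes $k=|S|$ with $|k-n/2|\le\sqrt{n\ln n}$.

With probability tending to one, $\|h_S\|$ and $\|z(S)\|$ lie in $[c,C]$. For $p<1$ the lower bounds hold because $\|BB^-y\|^2$ concentrates at $k/m$. For $p>1$ they follow from $Bh_S=y$ and $\beta h_S=B^Tz(S)$.

The direction of $h_S=B^-y$ is uniformly distributed. Given $B$, the other coordinates of $h$ are independent centred normal variables of variance $\|z(S)\|^2/m$. So there is a standard Gaussian vector $\zeta\in\mathbb R^n$ such that, with probability tending to one,
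$$c|\zeta_j|\le\sqrt n\,|h_j|\le C|\zeta_j|\qquad(1\le j\le n).$$

Also $\sum\zeta_j^4\le4n$ with probability tending to one, which gives the upper bound on $\|h_U\|$ by the Cauchy–Schwarz inequality.

The probability that, for some $\ell\ge1$, at least $\ell$ of the numbers $|\zeta_j|$ are at most $\frac16(\ell/n)^{11/10}$ is bounded by
$$\sum_{\ell=1}^n\Big(\frac e6\,(\ell/n)^{1/10}\Big)^\ell=o(1).$$
Outside this event, at least half of the indices in $U$ have $|\zeta_j|\ge cs^{11/10}$. This gives the lower bound on $\|h_U\|$.

We turn to $M(S)$. For fixed unit vectors $\xi,\xi'$, rotation invariance gives the following distributions, with independent chi-square variables in each quotient:

$$
\begin{aligned}
\xi^T(B^TB)^{-1}\xi&\sim \frac m{\chi^2_{m-k+1}},&\|(I-BB^-)B'\xi'\|^2&\sim\frac{\chi^2_{m-k}}m&&(p<1),\\
\xi^T(I-B^-B)\xi&\sim\frac{\chi^2_{k-m}}{\chi^2_{k-m}+\chi^2_m},&\xi'^TB'^T(BB^T)^{-1}B'\xi'&\sim\frac{\chi^2_m}{\chi^2_{k-m+1}}&&(p>1).
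\end{aligned}
$$

Up to $O(\sqrt{\ln n/n})$, these variables concentrate at $1/(1-p)$, $1-p$, $\beta$ and $1/(p-1)$, respectively. So the quadratic forms of $M_1$ and $M_2$ concentrate at zero. Given $B$, the mixed term $\xi^TB^-B'\xi'$ is centred normal with variance at most $\|B^-\|^2/m$. Consequently, for every fixed unit vector $\xi\in\mathbb R^n$,
$$\mathbb P\big(|\xi^TM(S)\xi|>\tau\big)\le Ce^{-cn\tau^2}\qquad\big(C\sqrt{\ln n/n}\le\tau\le1\big).$$

Take $\tau=C_1\sqrt{s\ln(e/s)}$ with a large constant $C_1$. The $\frac14$-nets belonging to all sets $U$ of size $sn$ have at most $(9e/s)^{sn}$ points altogether. The union bound, summed over the sizes with $\tau\le1$, shows that with probability tending to one $\|M(S)_{UU}\|\le2\tau\le Cs^{12/25}$ for all these sets. For the remaining sizes $s\ge c$, and $\|M(S)\|\le C$ suffices. $\square$

We call $A$ *good* if all the $A_S$ have full rank, no $h_j(S)$ vanishes, $S_*$ exists, and the conclusions of Lemmas 2.2 and 2.3 hold. The rest of this section is deterministic.

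**Proposition 2.1.** *There is a constant $\varepsilon>0$ such that, for good $A$, full steps lead from any set $S$ with $|S\triangle S_*|\le\varepsilon n$ to $S_*$ in at most $3.95\ln\ln n$ steps.*

*Proof.* Put $T=S\triangle S_*$ and $e(S)=\|(h_*)_T\|$. Suppose that $e(S)\le\varepsilon_1$, a small constant. By (3), $S$ is balanced and $\|M_{TT}\|\le\frac12$.

Let $h=h(S)$ and $\xi=(D_S-D_{S_*})h$. Then $(h,z(S))$ solves (2) for $S_*$ with $b_1=-A\xi$ and $b_2=-\xi/\kappa$, so
$$h=h_*+M\xi.$$
As $\xi$ is supported in $T$, we get $\|\xi\|=\|h_T\|\le e(S)+\frac12\|\xi\|$, that is, $\|\xi\|\le2e(S)$.

For $j\in T':=S^+\triangle S_*$ the signs of $h_j$ and $(h_*)_j$ differ, so $|(h_*)_j|\le|(M\xi)_j|$. With $U=T\cup T'$ it follows that
$$e(S^+)\le2\|M_{UU}\|\,e(S).$$

We use this inequality twice. First it gives $\|(h_*)_U\|\le Ce(S)$, so $|U|/n\le Ce(S)^{5/8}$ by (3). Then it gives
$$e(S^+)\le Ce(S)^{13/10}\le e(S)^{1.29},$$
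provided that $\varepsilon_1$ is small enough.

After $t$ steps the value of $e$ is therefore at most $\varepsilon_1^{1.29^t}$. By (3), every set other than $S_*$ has value at least $cn^{-8/5}$. Since $1/\ln1.29<3.95$, the bound on the number of steps follows. Finally, (3) shows that $|T|\le\varepsilon n$ implies $e(S)\le\varepsilon_1$ if $\varepsilon$ is small. $\square$

The last lemma of this section will help us recognize that the algorithm has reached this neighbourhood.

**Lemma 2.4.** *Let $A$ be good. Suppose that $\|u\|,\|r\|=O(1)$ and that $(u,r)$ solves (2) for $S=\{j:u_j>0\}$ with error $\delta$. Then*
$$\sum_{j\in S\triangle S_*}|u_j|\,|(h_*)_j|\le C\delta.$$

*Proof.* Put $\bar x=u_+-(h_*)_+$, $\bar s=u-h_*-\bar x$ and $\bar z=r-z_*$. The sum in the statement equals $\bar x^T\bar s$. Subtracting the two systems gives
$$A\bar x+(\kappa-p)\bar z=b_1,\qquad A^T\bar z-\bar s-(1-\kappa^{-1})\bar x=b_2.$$
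Hence
$$\bar x^T\bar s+(\kappa-p)\|\bar z\|^2+(1-\kappa^{-1})\|\bar x\|^2=\bar z^Tb_1-\bar x^Tb_2\le C\delta,$$
and both coefficients on the left are nonnegative. $\square$

## 3 Proof of the main theorem

In the first steps we cannot take a union bound over all sets, and the sets $S_t$ depend on $A$. We will show that each of them is close to the set cut out by a half-space from $n$ Gaussian points of low dimension. A half-space through the origin carries exactly half of the Gaussian covariance. This is the reason why no correction terms from earlier steps arise.

Let $f_0\sim\mathcal N(0,I_n/m)$ be independent of $A$ and known from the beginning. We reveal $A$ by at most $\ln^3n$ *tests* of two kinds, in an order fixed in advance:

- choose a unit vector $w_i\in\mathbb R^m$ orthogonal to the earlier $w$'s, and observe $A^Tw_i$;
- choose a unit vector $v_k\in\mathbb R^n$ orthogonal to the earlier $v$'s, and observe $Av_k$.

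After a test we also record
$$f_i:=(I-P)A^Tw_i+Pf_i'\qquad\text{or}\qquad g_k:=(I-P')Av_k+P'g_k'.$$
Here $P$ and $P'$ project onto the spans of the earlier $v$'s and $w$'s, respectively, and $f_i',g_k'$ are fresh $\mathcal N(0,I/m)$ vectors. Each choice may depend on everything observed or recorded before it.

Let $V,W,G$ be the matrices with columns $v_k,w_i,g_k$, let $F=(f_0,f_1,\dots)$, and put
$$\Phi:=\sum_{i\ge1}f_iw_i^T,\qquad\Gamma:=\sum_kg_kv_k^T,\qquad H(d):=\{j:(Fd)_j>0\}.$$
For $z\in\operatorname{Im}W$ we have $\Phi z=Fd$ with $d=(0,W^Tz)$, and the map $z\mapsto d$ is an isometry. Below, $\zeta$ is a standard Gaussian vector of the same dimension as $d$, the symbols $\mathbb E_\zeta$ and $\mathbb P_\zeta$ refer to $\zeta$ alone, and $\eta:=n^{-1/3}$.

**Lemma 3.1.** *The following statements hold with probability at least $1-n^{-2}$.*

a) *We have $F^TF=2pI+O(\eta)$, $G^TG=I+O(\eta)$ and $\Gamma^Ty=O(\eta)$. For all unit vectors $x\in\operatorname{Im}V$ and $z\in\operatorname{Im}W$,*
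$$Ax=\Gamma x+\Phi^Tx+O(\eta),\qquad A^Tz=\Phi z+\Gamma^Tz+O(\eta).$$

b) *For all unit vectors $d,d',e,e'$,*
$$|H(d)\cap H(d')|/n=\mathbb P_\zeta(\zeta^Td>0,\ \zeta^Td'>0)+O(\eta),$$
$$\sum_{j\in H(d)\cap H(d')}(Fe)_j(Fe')_j=2p\,\mathbb E_\zeta\big[\mathbf 1\{\zeta^Td>0,\ \zeta^Td'>0\}\,(\zeta^Te)(\zeta^Te')\big]+O(\eta).$$

c) *For every unit vector $d$ and every $\lambda>0$, at most $(C\lambda+\eta)n$ coordinates of $Fd$ have absolute value at most $\lambda/\sqrt n$. No coordinate has absolute value above $C(\ln^2n)/\sqrt n$.*

*Proof.* By rotation invariance and induction on the tests, the conditional distribution of $(I-P')A(I-P)$, given the past, is the same as if $A$ were a fresh Gaussian matrix. Hence each $f_i$ and each $g_k$ is $\mathcal N(0,I/m)$ and independent of everything preceding it.

Define $E_{ik}=w_i^Tg_k$ if $w_i$ precedes $v_k$, and $E_{ik}=f_i^Tv_k$ otherwise. Each $E_{ik}$ is $\mathcal N(0,1/m)$. If $w_i$ precedes $v_k$, then $w_i^TAv_k=f_i^Tv_k$. Splitting $Av_k$ by means of $P'$, we obtain
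$$Av_k=g_k+\Phi^Tv_k-\sum_iE_{ik}w_i.$$
In the same way,
$$A^Tw_i=f_i+\Gamma^Tw_i-\sum_kE_{ik}v_k.$$
All entries of $E$, $G^Ty$, $G^TG-I$ and $F^TF-2pI$ are $O(\ln n/\sqrt n)$, except with probability $e^{-c\ln^2n}$. The orders of these matrices are $O(\ln^3n)$, so a) follows.

The rows of $\sqrt m\,F$ are $n$ independent copies of $\zeta$. Their norms are at most $\ln^2n$, except with probability $e^{-c\ln^4n}$. Intersections of at most four affine half-spaces cut at most $\Sigma=e^{O(\ln^4n)}$ different subsets from $n$ points in this dimension. By the Vapnik–Chervonenkis inequality ([8], Theorem 12.5), the empirical and the Gaussian measure of all these intersections differ by at most $\delta$, except with probability $8\Sigma e^{-n\delta^2/32}$. Taking $\delta=n^{-2/5}$ proves c) and the first formula in b).

For the second formula, split $\zeta^Te$ and $\zeta^Te'$ into positive and negative parts, and use
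$$a_+b_+=\int_0^\infty\!\!\int_0^\infty\mathbf 1\{a>s,\ b>s'\}\,ds\,ds'.$$
The square $[0,\ln^2n]^2$ contributes an error $O(n^{-2/5}\ln^4n)$. Outside the square the empirical contribution is zero, and the Gaussian contribution is $O(\eta)$. $\square$

Taking $d=d'$ in b) and using the symmetry $\zeta\mapsto-\zeta$, we obtain
$$F^TD_{H(d)}F=pI+O(\eta)\qquad(d\ne0).\tag{4}$$
In particular $\|D_{H(d)}\Phi\|\le\sqrt p+O(\eta)$. Also $\|\Gamma\|\le1+O(\eta)$ by a). All estimates below are made on the event of Lemma 3.1.

**Lemma 3.2.** *Let $S=H(d)$ with $d\ne0$, let $z\in\operatorname{Im}W$ have norm $O(1)$, and suppose that $x=D_S\Phi z\in\operatorname{Im}V$. Put $R=\kappa z-y+\Gamma x$. Then $(\Phi z,z)$ solves (2) for $S$ with error $O(\eta+\|R\|)$.*

*Proof.* By (4), $\Phi^Tx=pz+O(\eta)$. So Lemma 3.1 a) gives
$$Ax=y-(\kappa-p)z+R+O(\eta),$$
$$A^Tz=\Phi z+\kappa^{-1}\Gamma^T(y-\Gamma x+R)+O(\eta)=\Phi z-\kappa^{-1}x+O(\eta+\|R\|).\qquad\square$$

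We now specify the tests, and use them to build an auxiliary run of the algorithm. To *submit* a vector means to test its normalized component orthogonal to the earlier test vectors of the same kind. If this component is zero, we test any admissible vector. Once $z$ or $x$ has been submitted, $\Phi z$ or $\Gamma x$ is known and is not changed by later tests.

Submit $y$, and put $r_1=y$ and $\tilde u_1=\Phi y$. For $t=1,\dots,t_1:=\lfloor\frac12\ln\ln n\rfloor+1$, proceed as follows.

1. Put $\tilde S_t=\{j:(\tilde u_t)_j>0\}$ and $D_t=D_{\tilde S_t}$, and submit $D_t\tilde u_t$.
2. Starting from $z=y$, apply the map $z\mapsto\kappa^{-1}(y-\Gamma D_t\Phi z)$ exactly $\lceil\ln^2n\rceil$ times. Submit every iterate $z$ and then $D_t\Phi z$. Call the last iterate $\tilde z_t$, and put $\tilde x_t=D_t\Phi\tilde z_t$.
3. Put $r_{t+1}=(1-\omega_t)r_t+\omega_t\tilde z_t$ and $\tilde u_{t+1}=\Phi r_{t+1}$.

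This takes fewer than $\ln^3n$ tests.

If $r_t\ne0$, the map in the second step is a contraction with factor $\sqrt q+O(\eta)\le1-c$. Therefore
$$\|\tilde z_t\|\le C,\qquad\kappa\tilde z_t=y-\Gamma\tilde x_t+O(\eta),\qquad y^T\tilde z_t=\kappa^{-1}+O(\eta).\tag{5}$$
Each $r_t$ is a convex combination of $y,\tilde z_1,\dots,\tilde z_{t-1}$. So, by induction, $y^Tr_t\ge c$ and $\|r_t\|\le C$, and (5) holds for all $t\le t_1$.

Write $\tilde u_t=Fd_t$, and let $\theta_t$ be the angle between $d_t$ and $d_{t+1}$. Then $c\le\|d_t\|\le C$, and Lemma 3.1 b) gives
$$|\tilde S_t\triangle\tilde S_{t+1}|/n=\theta_t/\pi+O(\eta).\tag{6}$$

If Algorithm 1 stops, we continue its recursion formally; the sets $S_t$ then remain constant. The next proposition compares the two runs.

**Proposition 3.1.** *If $A$ is good, then $|S_t\triangle\tilde S_t|\le n\exp(-(\ln n)^{0.4})$ for $t\le t_1$.*

*Proof.* Put $\delta_t=|S_t\triangle\tilde S_t|/n$ and $\Delta_t=\|u_t-\tilde u_t\|+\eta$. By Lemma 3.1 a), $\Delta_1=O(\eta)$.

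An index $j\in S_t\triangle\tilde S_t$ satisfies either $|(\tilde u_t)_j|\le\lambda/\sqrt n$ or $|(u_t-\tilde u_t)_j|>\lambda/\sqrt n$. Lemma 3.1 c), with $\lambda=\Delta_t^{2/3}$, therefore gives
$$\delta_t\le C\Delta_t^{2/3}.$$

Since $|\tilde S_t|=n/2+O(\eta n)$, the set $S_t$ is balanced as long as $\Delta_t=o(1)$. By (5) and Lemma 3.2, $(\Phi\tilde z_t,\tilde z_t)$ solves (2) for $\tilde S_t$ with error $O(\eta)$. By Lemma 3.1 c), it solves (2) for $S_t$ with error $O(\eta+\sqrt{\delta_t}\ln^2n)$. Lemma 2.2 bounds $\|h(S_t)-\Phi\tilde z_t\|$ by a quantity of the same order. Hence
$$\Delta_{t+1}\le\Lambda\Delta_t^{1/3},\qquad\text{where }\Lambda=C\ln^2n.$$

By induction $\Delta_t\le\Lambda^{3/2}\eta^{3^{1-t}}$. As $3^{t_1}=O((\ln n)^{0.55})$, this is at most $\exp(-c(\ln n)^{0.45})$. So the condition $\Delta_t=o(1)$ is maintained, and the statement follows. $\square$

For full steps the angles satisfy an explicit recurrence. Put $X_t=\zeta^Td_t/\|d_t\|$. By (5),
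$$\kappa^2\tilde z_s^T\tilde z_t=1+\tilde x_s^T\tilde x_t+O(\eta).$$
For $s=t$, this and (4) give $\kappa^2\|\tilde z_t\|^2=1/(1-q)+O(\eta)$. Since $r_{t+1}=\tilde z_t$, normalization and Lemma 3.1 b) now yield, for $1\le s,t\le t_1$,

$$\mathbb E_\zeta X_{s+1}X_{t+1}=1-q+2q\,\mathbb E_\zeta\big[\mathbf 1\{X_s>0,\ X_t>0\}X_{s+1}X_{t+1}\big]+O(\eta).\tag{7}$$

The last formula in (5) gives

$$\mathbb E_\zeta X_1X_{t+1}=\sqrt{1-q}+O(\eta).\tag{8}$$

**Proposition 3.2.** *Suppose that $q\le\frac12$ and that all steps are full. Then $\tau_t:=\tan(\theta_t/2)$ satisfies*
$$\exp(-C(3/2)^t)\le\tau_t\le0.9^{\,t-1}+C\sqrt\eta\qquad(t\le t_1).$$

*Proof.* By (8), $c\le\tau_1\le1$. Write $\theta,\theta',\tau,\tau'$ for $\theta_t,\theta_{t+1},\tau_t,\tau_{t+1}$, and put
$$\varphi(\theta):=\theta-\sin\theta\cos\theta=2\int_0^\theta\sin^2\alpha\,d\alpha.$$

Write $X_t=X_{t+1}\cos\theta+Y\sin\theta$, where $Y$ is standard normal and independent of $X_{t+1}$. Then
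$$X_{t+2}=X_{t+1}\cos\theta'+\rho Y\sin\theta'+Z,$$
where $|\rho|\le1$ and $Z$ is centred and independent of $(X_{t+1},Y)$. For $J=\mathbf 1\{X_t>0,\ X_{t+1}>0\}$, polar coordinates give
$$\mathbb E_\zeta JX_{t+1}^2=\frac{\pi-\varphi(\theta)}{2\pi},\qquad\mathbb E_\zeta JX_{t+1}Y=\frac{\sin^2\theta}{2\pi}.$$

Apply (7) to the indices $t$ and $t+1$. With $\nu=q/(\pi(1-q))\in[c,1/\pi]$, it becomes
$$1-\cos\theta'=\nu\big(\varphi(\theta)\cos\theta'-\rho\sin^2\theta\sin\theta'\big)+O(\eta).\tag{9}$$
In particular $\theta'\ne\pi$. Multiplying by $1+\tau'^2$, we get
$$2\tau'^2=\nu\big(\varphi(\theta)(1-\tau'^2)-2\rho\tau'\sin^2\theta\big)+O(\eta)(1+\tau'^2).\tag{10}$$

The maximum of $4\tau/(1+\tau^2)^2$ is $3\sqrt3/4<1.3$, so $\sin^2\theta\le1.3\tau$. Since $d\theta\le2\,d\tau$, integration gives $\varphi(\theta)\le2.6\tau^2$. Thus (10) implies
$$\tau'^2\le0.42(\tau^2+\tau\tau')+O(\eta).$$
As $0.42\,(0.9^{-2}+0.9^{-1})<0.99$, we obtain $\tau'\le\max\{0.9\tau,\ C\sqrt\eta\}$. This proves the upper bound, and shows that $\tau\le1$ and $\tau'\le0.9$ throughout.

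In this range $\varphi(\theta)\ge c\tau^3$ and $\sin^2\theta\le4\tau^2$. So (10) also gives
$$\tau^3\le C(\tau'^2+\tau^2\tau'+\eta).$$
Hence $\tau'\ge c\tau^{3/2}$ whenever $\tau^3$ exceeds a large constant multiple of $\eta$. The lower bound follows by induction, since $(3/2)^{t_1}=O((\ln n)^{0.21})$ keeps $\tau^3$ far above $\eta$. $\square$

For arbitrary step lengths we measure progress by
$$R_t:=\kappa r_t-y+\Gamma D_t\tilde u_t.$$
By (5),
$$R_{t+1}=(1-\omega_t)R_t+\Gamma(D_{t+1}-D_t)\tilde u_{t+1}+O(\eta).$$
By Lemma 3.1 b), the squared norm of $(D_{t+1}-D_t)\tilde u_{t+1}$ is $(2p/\pi)\varphi(\theta_t)\|d_{t+1}\|^2+O(\eta)$. Since $\varphi(\theta)\le\frac23\theta^3$,
$$\|R_{t+1}\|\le(1-\omega_t)\|R_t\|+C\theta_t^{3/2}+C\sqrt\eta.\tag{11}$$

**Proposition 3.3.** *Let $\varepsilon$ be as in Proposition 2.1. There is a constant $\varepsilon'>0$ such that, if $A$ is good, $t\le t_1$ and $\|R_t\|\le\varepsilon'$, then $|S_t\triangle S_*|\le\varepsilon n$.*

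*Proof.* By Lemmas 3.2 and 2.4,
$$\sum_{j\in\tilde S_t\triangle S_*}|(\tilde u_t)_j|\,|(h_*)_j|\le C\varepsilon'.$$
By Lemma 3.1 c), at most $(C\lambda+\eta)n$ indices have $|(\tilde u_t)_j|\le\lambda/\sqrt n$. By (3), at most $C\lambda^{10/11}n$ indices have $|(h_*)_j|\le\lambda/\sqrt n$. Hence
$$|\tilde S_t\triangle S_*|/n\le C\lambda+\eta+C\lambda^{10/11}+C\varepsilon'/\lambda^2.$$
Choose first $\lambda$ and then $\varepsilon'$ so that this is at most $\varepsilon/2$, and apply Proposition 3.1. $\square$

We can now assemble the proof of Theorem 1.1. With probability tending to one, $A$ is good and the event of Lemma 3.1 holds. The returned vector is $A^<(y)$ by Lemma 2.1.

*Proof of part a) in Theorem 1.1:* The assumption means that $q\le\frac12$. Let first $u_1=A^Ty$. By (6) and Propositions 3.1 and 3.2, for $t\le\frac12\ln\ln n$,
$$|S_t\triangle S_{t+1}|/n\ge\exp(-C(\ln n)^{0.21})-2\exp(-(\ln n)^{0.4})-C\eta>0.$$
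This proves the lower bound.

By (11) and Proposition 3.2, $\|R_t\|\le\varepsilon'$ for some constant $t$. Propositions 3.3 and 2.1 then give $N\le t+3.95\ln\ln n\le4\ln\ln n$.

It remains to treat $m=n$ and $u_1=A^{-1}y$. Put $v=f_0/\|f_0\|$ and
$$A':=A-bv^T,\qquad\text{where } b:=(I-yy^T)Av.$$
We first prove the bounds for the algorithm applied to $A'$. Except with probability $e^{-cn}$, we have $\|b\|\le2$.

Since $A'v=(y^TAv)y$, the vector $A'^{-1}y$ is a positive multiple of $\pm f_0$. The sign is known after the first test, which reveals $A^Ty$. As the steps are full, we may start both runs with $u_1=\tilde u_1=\pm f_0$, and $r_1,R_1$ are not needed. The tests are still made on $A$. Now $d_1$ is orthogonal to $d_2$, so $\tau_1=1$. This replaces the only use of (8) in Proposition 3.2.

Lemma 3.2 remains true for $A'$. Indeed, $\Phi z$ and $\Phi y$ are combinations of $f_1,f_2,\dots$ only. By (4) and Lemma 3.1 a), the numbers $v^Tx$, $v^T\Phi z$ and $v^T\Phi y$ are $O(\eta)$. Using the formula for $A^Tz$ in the proof of that lemma, we get
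$$b^Tz=v^TA^Tz-(y^Tz)\,v^TA^Ty=O(\eta+\|R\|).$$
Thus $(A-A')x$ and $(A-A')^Tz$ are both $O(\eta+\|R\|)$.

The rest of the argument uses the matrix of the algorithm only through Lemma 3.2 and through its being good. Let $\mathcal B$ be the set of good matrices for which the bounds in a) fail with the present starting rule. We have shown that $\mathbb P(A'\in\mathcal B)\le2n^{-2}$.

To return to $A$, rotate $y$ to the first coordinate vector. The last $n-1$ rows of $A'$ are then independent Gaussian vectors in the uniformly distributed hyperplane $v^\perp$. By the linear Blaschke–Petkantschin formula ([17], Theorem 7.2.1), the distribution of $A$ has density $Q/\mathbb EQ$ with respect to that of $A'$. Here $Q$ is the $(n-1)$-dimensional volume spanned by these rows, and the expectation refers to $A'$.

For $A'$, the variable $Q$ is a constant multiple of a product of independent variables $\chi_1,\dots,\chi_{n-1}$. From $\mathbb E\chi_k\,\mathbb E\chi_{k+1}=k$ we get $\mathbb E\chi_k\ge k/\sqrt{k+1}$. Therefore
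$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le\prod_{k=1}^{n-1}\frac{k+1}k=n.$$
By the Cauchy–Schwarz inequality, $\mathbb P(A\in\mathcal B)\le\sqrt{2/n}$. As $A$ is good with probability tending to one, part a) follows.

*Proof of part b) in Theorem 1.1:* Let $\omega_t=\omega$. By (5),
$$(\kappa I+\Gamma D_t\Phi)(r_t-\tilde z_t)=R_t+O(\eta).$$
Since $\|\Gamma D_t\Phi\|\le(1-c)\kappa$, it follows that $\|r_t-\tilde z_t\|\le C(\|R_t\|+\eta)$. The norms of the $r_t$ are bounded below, so
$$\theta_t\le C\|r_{t+1}-r_t\|\le C\omega(\|R_t\|+\eta).$$
Also $\|R_t\|\le C$. None of these constants depends on $\omega$. For a sufficiently small constant $\omega$, (11) therefore gives
$$\|R_{t+1}\|\le(1-\omega+C\omega^{3/2})\|R_t\|+C\sqrt\eta\le(1-\omega/2)\|R_t\|+C\sqrt\eta.$$
Thus $\|R_{t_0}\|\le\varepsilon'$ for a constant $t_0$. The steps are full from $t_0$ on, so Propositions 3.3 and 2.1 give the statement.

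*Proof of part c) in Theorem 1.1:* This follows from Proposition 2.1, and the proof of the theorem is complete. $\square$

## 4 Remarks on the step length

Proposition 3.2 shows that for $q\le\frac12$ the proportion of exchanged indices decreases quickly from the start. Near $n=2m$ this is false, which is why part b) uses damping.

**Proposition 4.1.** *There is an absolute constant $q_0<1$ with the following property. In the setting of Theorem 1.1, let $q\ge q_0$, let $u_1=A^Ty$, and let all steps be full. Then, with probability tending to one,*
$$|S_t\triangle S_{t+1}|\ge0.4\,n\qquad\big(1\le t\le\tfrac12\ln\ln n\big).$$

*Proof.* We show by induction on $t$ that the correlations between distinct variables among $X_1,\dots,X_t$ have absolute value at most $11\sqrt{1-q}$. Assume this for $t$, and put
$$\mu=\max_{s\le t}|\mathbb E_\zeta X_sX_{t+1}|.$$
The case $s=1$ is covered by (8). For $2\le s\le t$, (7) gives
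$$\mathbb E_\zeta X_sX_{t+1}=1-q+2q\,\mathbb E_\zeta YX_{t+1}+O(\eta),\qquad Y:=\mathbf 1\{X_{s-1}>0,\ X_t>0\}X_s.$$

Let $\sum_i\beta_iX_i$ be the orthogonal projection of $Y$ onto the span of the two or three variables $X_{s-1},X_s,X_t$. The component of $X_{t+1}$ orthogonal to this span is independent of $Y$. Hence $|\mathbb E_\zeta YX_{t+1}|\le\mu\sum_i|\beta_i|$.

If these variables are uncorrelated, then $\sum_i|\beta_i|$ equals $\frac14$ for $s<t$, and $\frac14+\frac1{2\pi}<0.41$ for $s=t$. The coefficients depend continuously on the correlations. So $\sum_i|\beta_i|\le0.45$ if $q_0$ is close enough to one. Therefore
$$\mu\le\sqrt{1-q}+0.9\mu+O(\eta),$$
which completes the induction.

Increasing $q_0$ if necessary, we obtain $\theta_t/\pi\ge0.45$. Now (6) and Proposition 3.1 give the statement. $\square$

This proposition concerns only the first $\frac12\ln\ln n$ steps; it does not show that the algorithm fails to stop. The following problems remain open.

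- For small angles, (9) has the approximate form $\theta_{t+1}\approx\sqrt{4\nu/3}\,\theta_t^{3/2}$. Is $N$ in part a) asymptotic to $\ln\ln n/\ln(3/2)$?
- Is there a single critical value of $q$ separating the behaviour in Proposition 3.2 from that in Proposition 4.1? What happens when $n/m\to2$?
- Does Theorem 1.1 hold for independent symmetric entries that are not Gaussian?

## 5 Conclusion

We have shown that, with probability tending to one, block pivoting projects a fixed vector onto a Gaussian simplicial cone of bounded aspect ratio in a number of steps of exact order $\ln\ln n$. This accounts, in the Gaussian model, for the nearly constant step counts seen in experiments. With a damped start, the conical inverse of a Gaussian matrix is obtained from $O(\ln\ln n)$ linear systems of order at most the rank, again with probability tending to one, provided that $n/m$ stays away from $0$, $2$ and $\infty$.
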